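\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TLS}{\mathrm{TLS}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Span}{span}

\newtheorem{remark}[theorem]{Remark}

\title{Sharp lower bounds for solving Total Least Squares problems
by convex subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss--Newton iteration of Fasino and Fazzi reduces a Total Least
Squares problem $Ax\approx b$ to ordinary least squares problems with
rank-one perturbations of $A$. We determine how far such a reduction can
be improved. Consider deterministic methods that, in exact arithmetic,
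access $A\in\R^{m\times n}$ only by solving $k$ convex problems in the
pair $(x,Ax)$, each with a unique solution and a nonempty bounded set of
multipliers. Perturbations of any rank, weights and convex regularizers
are allowed. Let $n\geq 3k+2$ and $m\geq n+k+2$. On well posed problems
whose solution has norm at most $\beta$, the best possible guarantee on
the ratio between the backward error and its minimum is exactly
$\cosh(\arsinh(\beta)/(2k))$. We also find the best possible guarantee on
the error angle under a singular value gap. It shows that the convergence
factor $\rho$ of the Gauss--Newton iteration can be lowered to
$\rho/(1+\sqrt{1-\rho})^2$ and, uniformly in the dimension, no further.
Linear combinations of the Gauss--Newton iterates attain both guarantees.
\end{abstract}

\section{Introduction}

The Total Least Squares (TLS) problem associated with an overdetermined
system
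$$
   Ax\approx b,\qquad A\in\R^{m\times n},\qquad b\in\R^m,
$$
asks for the smallest perturbation of $C=(A\mid b)$, in the Frobenius
norm, that makes the system consistent \cite{GVL,VHV}. Equivalently, one
minimizes the backward error
$$
   \eta(x)=\frac{\|Ax-b\|}{\sqrt{1+x^Tx}} .
$$
We write $\sigma_1\geq\dots\geq\sigma_{n+1}$ for the singular values of
$C$, $v$ for a unit right singular vector belonging to $\sigma_{n+1}$,
and $e$ for the last canonical vector of $\R^{n+1}$. All norms are
$2$-norms, and $(x,-1)$ denotes a column vector.

\begin{definition}
The TLS problem is {\em well posed} if $\sigma_n>\sigma_{n+1}>0$ and
$e^Tv\neq0$. For $\beta>0$, the class $\CC(\beta)$ consists of the well
posed problems of size $m\times n$ whose solution has norm at most
$\beta$.
\end{definition}

In the well posed case $\eta$ has a unique minimizer $x_\TLS$, the vector
$(x_\TLS,-1)$ is parallel to $v$, and $\eta(x_\TLS)=\sigma_{n+1}$, see
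\cite{GVL}. In particular,
\begin{equation}\label{eq:overlap}
   (e^Tv)^2=\frac{1}{1+\|x_\TLS\|^2}.
\end{equation}
We denote by $\theta(x)\in[0,\pi/2]$ the angle between the lines spanned
by $(x,-1)$ and $v$.

Fasino and Fazzi \cite{FF} minimize $\eta$ by a Gauss--Newton iteration
with a suitable step length. Every step is an ordinary least squares
problem whose matrix is, up to scaling, a rank-one perturbation of $A$.
They show that this is an inverse power iteration in disguise, so that
the error decays with the factor $\rho=\sigma_{n+1}^2/\sigma_n^2$.

Their construction leaves much freedom unused. One could perturb $A$ by
matrices of higher rank, reweight the equations, add damping terms or
trust regions, or replace the least squares problems by other convex
problems. Could some choice give superlinear convergence, or at least a
much better linear rate? We answer this question for deterministic
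methods that access $A$ only through $k$ adaptively chosen, regular
convex subproblems in the pair $(x,Ax)$, as specified in Definition
\ref{def:method}. For $n\geq3k+2$ and $m\geq n+k+2$ we prove that
\begin{equation}\label{eq:headline}
   \min_{\text{methods}}\ \sup_{\CC(\beta)}\
   \frac{\eta(\hat x)}{\eta(x_\TLS)}
   =\cosh\frac{\arsinh\beta}{2k},
\end{equation}
where $\hat x$ is the output of the method. Under the same restrictions
we find the exact minimax value of $\theta(\hat x)$ when bounds on the
singular values are given. The resulting optimal convergence factor is
\begin{equation}\label{eq:R}
   R=\frac{\rho}{(1+\sqrt{1-\rho})^2}\ \in\ (\rho/4,\rho).
\end{equation}
Both minimax values are attained by combining the iterates of \cite{FF}.
Hence, in the worst case, the rank-one perturbed least squares problems
of that paper are as informative as any convex subproblems can be.

Lower bounds in numerical linear algebra are well developed for methods
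based on matrix-vector products. The optimality of Krylov information
among deterministic methods goes back to Nemirovsky and Yudin \cite{NY},
Traub and Wo\'zniakowski \cite{TW}, Chou \cite{Chou} and Nemirovsky
\cite{Nem}; eigenpairs were treated by Kuczy\'nski \cite{Kuc}. Bounds for
randomized methods are due to Simchowitz, El Alaoui and Recht \cite{SER}
for eigenvectors, and to Derezi\'nski, Epperly and Meyer \cite{DEM} for
linear systems. None of these results covers even one exact least squares
solve, which may require a number of products growing with $n$. Proximal
oracles are covered by Woodworth and Srebro \cite{WS}, for the individual
terms of a convex finite sum. Yudin and Gasnikov \cite{YG} bound the
number of Jacobian evaluations of Gauss--Newton methods for general
nonlinear systems; that model does not apply here, since one Jacobian at
$x=0$ reveals $A$. We know of no earlier lower bound for TLS or
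eigenvector computation by arbitrary convex subproblems involving the
whole matrix.

We borrow from \cite{NY,Nem} the idea of an adversary who rotates the
unexplored part of the matrix. The classical adversary sees the query
vector first, and then hides the next Krylov direction from it. This is
impossible here, because the solution of a subproblem moves when the
hidden part of the matrix moves. Our main contribution is a way around
this circularity. Monotonicity of the subdifferential and an intermediate
value argument show that every convex subproblem can be answered by one
step of a rational Krylov process \cite{Ruhe} with a pole in
$[-\infty,0]$. The remaining ingredients are of classical type: Chebyshev
estimates for the Lanczos method, with and without a gap \cite{Par,KW},
and spectra placed at Chebyshev nodes, as in \cite{Li}.

Section 2 defines the class of methods and proves the upper bounds.
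Section 3 contains the lower bounds, and Section 4 discusses their scope.
The construction of the adversary, which is not specific to TLS, occupies
Appendix \ref{app}.

\section{Solving TLS problems by convex subproblems}

\subsection{The class of methods}

Let $\Phi:\R^{n+1}\times\R^m\to\R\cup\{+\infty\}$ be a closed proper
convex function, and consider the subproblem
\begin{equation}\label{eq:sub}
   \min_{y\in\R^{n+1}}\Phi(y,Cy).
\end{equation}
We call $(y,r)\in\R^{n+1}\times\R^m$ a {\em KKT pair} of $\Phi$ at $C$ if
\begin{equation}\label{eq:kkt}
   (-C^Tr,\,r)\in\partial\Phi(y,Cy).
\end{equation}
In that case $y$ solves \eqref{eq:sub}. We say that $\Phi$ is
{\em regular} at $C$ if \eqref{eq:sub} has a unique solution and the set
of KKT pairs is nonempty and bounded.

The second requirement is mild. It follows from the first whenever
$\Phi(y,z)=\phi(y,z)+\psi(y)$, with $\phi$ finite and convex and $\psi$
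closed, proper and convex. Indeed, the sum and chain rules
\cite[Thms.\ 23.8, 23.9]{Roc} provide a multiplier $r$, and every
multiplier is the second block of an element of the compact set
$\partial\phi(y,Cy)$.

\begin{definition}\label{def:method}
A {\em $k$-step method} on a class of problems is a deterministic
procedure that receives $b$ and, for $j=1,\dots,k$, chooses a closed
proper convex function $\Phi_j$ and receives the solution $y_j$ of the
corresponding subproblem \eqref{eq:sub}, together with $Cy_j$. It then
outputs a vector $\hat x\in\R^n$. Each choice may depend in any way on
the class, on $b$ and on the earlier answers. We require that, when the
method is run on a member $C$ of the class, every $\Phi_j$ be regular
at $C$.
\end{definition}

One step can compute a product with $C$ (take the indicator function of
$\{y=y_0\}$) or with $C^T$ (take $\Phi=\frac12\|y\|^2-u^Tz$). It can also
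solve any uniquely solvable problem
$$
   \min_{h}\ \|W((A+E)h-g)\|^2+\psi(h),
$$
where $W$, $E$, $g$ and the closed proper convex function $\psi$ are
chosen by the method: put $y=(h,0)$, so that $Cy=Ah$. There is no
restriction on the rank of $E$, and the squared norm may be replaced by
any finite convex loss.

\subsection{The Gauss--Newton iterates}

Put $\mu(x)=(1+x^Tx)^{-1/2}$ and $f(x)=\mu(x)(Ax-b)$. The Jacobian of $f$
is $J(x)=\mu(x)A-\mu(x)^3(Ax-b)x^T$. The iteration of \cite[\S3]{FF},
which we call GN-TLS, starts from the least squares solution $x_0$ and
sets
\begin{equation}\label{eq:gn}
   h_j=\arg\min_h\|f(x_j)+J(x_j)h\|,\qquad
   x_{j+1}=x_j+\frac{h_j}{1-\mu(x_j)^2x_j^Th_j}.
\end{equation}
Each answer includes $Ah_j$, so the residual $Ax_j-b$ is always known.
Hence $x_0,\dots,x_{k-1}$ are computed by a $k$-step method.

The next lemma is the connection with inverse iteration found in
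\cite{FF}. We prove it in the form that we need. Let
$$
   M=(C^TC)^{-1},\qquad \pi_j=e^TM^je>0 .
$$

\begin{lemma}\label{lem:gn}
For a well posed problem the iteration \eqref{eq:gn} is well defined, and
$$
   (x_j,-1)=-M^{j+1}e/\pi_{j+1},\qquad
   b^T(b-Ax_j)=\pi_j/\pi_{j+1}\qquad(j\geq0).
$$
\end{lemma}

\begin{proof}
On a hyperplane $g^Tz=\text{const}\neq0$, the unique minimizer of
$\|Cz\|$ is a nonzero multiple of $Mg$. Taking $g=e$ gives the formula
for $x_0$. Now let $y=(x,-1)$ and $\mu=\mu(x)$. Then
$$
   f(x)+J(x)h=\mu Cz,\qquad z=(1-\mu^2x^Th)\,y+(h,0),
$$
and $h\mapsto z$ is a bijection onto the hyperplane $y^Tz=y^Ty$. For
$x=x_j$ the minimizing $z$ is therefore a nonzero multiple of $M^{j+2}e$.
Its last entry $-(1-\mu^2x_j^Th_j)$ is nonzero because $\pi_{j+2}>0$, and
$z$ is parallel to $(x_{j+1},-1)$. The second formula follows from the
first and $b=Ce$.
\end{proof}

Thus, after $k$ steps, the vectors $e,Me,\dots,M^ke$ and their images
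under $C$ are known. We denote their span by $\KK_k$.

\subsection{Combining the iterates}

The following variant solves the same subproblems as GN-TLS and needs no
information on the spectrum. Its last line is a TLS problem with at most
$k$ unknowns, whose data are already available.

\bigskip
\framebox[11.5cm][l]{
\begin{tabular}{ll}
\multicolumn{2}{l}{\bf Algorithm GN-TLS with projection}\\
{\bf Input:} & $A,b$ (problem data); $k$ (number of subproblems)\\
{\bf Output:} & $\hat x_k$, approximation of $x_\TLS$
\end{tabular}
}

\framebox[11.5cm][l]{
\begin{tabular}{l}
Compute $x_0:=\arg\min_x\|Ax-b\|$\\
Compute $x_1,\dots,x_{k-1}$ from \eqref{eq:gn}\\
Set $\hat x_k:=\arg\min\{\eta(x):x\in\Span\{x_0,\dots,x_{k-1}\}\}$
\end{tabular}
}

\bigskip
We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and
second kind.

\begin{theorem}\label{thm:upper}
For every problem in $\CC(\beta)$ and every $k\geq1$, the vector
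$\hat x_k$ is well defined and
\begin{equation}\label{eq:up1}
   \eta(\hat x_k)\leq\sigma_{n+1}\cosh\frac{\arsinh\beta}{2k}.
\end{equation}
Moreover, with $\rho=\sigma_{n+1}^2/\sigma_n^2$,
\begin{equation}\label{eq:up2}
   (1-\rho)\sin^2\theta(\hat x_k)\leq
   \frac{\eta(\hat x_k)^2-\sigma_{n+1}^2}{\sigma_n^2}
   \leq\frac{16\beta^2}{T_k(2/\rho-1)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $G$ be the compression of $C^TC$ to $\KK_k$. Then $GM^je=M^{j-1}e$
for $1\leq j\leq k$, so that $M^je=G^{-j}e$. An eigenvector of $G$
orthogonal to $e$ would thus be orthogonal to all of $\KK_k$.
Consequently, the eigenvalues of $G$ are simple and its eigenvectors have
nonzero last entry. By Lemma \ref{lem:gn}, $\hat x_k$ exists, is unique,
and satisfies
$$
   \eta(\hat x_k)=\min_{0\neq z\in\KK_k}\|Cz\|/\|z\| .
$$
Scale the data so that $\sigma_{n+1}=1$, and put $c_0=|e^Tv|$. By
\eqref{eq:overlap}, $1-c_0^2\leq\beta^2c_0^2$.

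Let $\varphi=\arsinh(\beta)/(2k)$ and $\lambda=\cosh^2\varphi$, and take
$z=P(M)e$ with $P(s)=s\,U_{k-1}(2\lambda s-1)$. For $t>0$ and
$\zeta=2\lambda/t-1$ we have
$$
   (t-\lambda)P(1/t)^2=\frac{(1-\zeta^2)U_{k-1}(\zeta)^2}{4\lambda}
   =\frac{1-T_k(\zeta)^2}{4\lambda}.
$$
This is at most $1/(4\lambda)$ for all $t$. At $t=1$ we have
$\zeta=\cosh2\varphi$, and the value is $-\beta^2/(4\lambda)$. Expanding
$e$ in the eigenvectors of $C^TC$, we obtain
$$
   \|Cz\|^2-\lambda\|z\|^2\leq
   \frac{-\beta^2c_0^2+1-c_0^2}{4\lambda}\leq0 .
$$
Since $P(1)\neq0$, we have $z\neq0$, and \eqref{eq:up1} follows.

The first inequality in \eqref{eq:up2} holds for every vector, by the
same expansion. For the second, put $\xi=2/\rho-1$ and take $z=P(M)e$
with $P(s)=s\,T_{k-1}(2s/\rho-1)$. For $t\geq\sigma_n^2=1/\rho$ we have
$tP(1/t)^2\leq\rho$. Hence $\|Cz\|^2-\|z\|^2\leq\rho\beta^2c_0^2$, while
$\|z\|\geq c_0T_{k-1}(\xi)$. It remains to use
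$T_k(\xi)\leq2\xi T_{k-1}(\xi)\leq(4/\rho)T_{k-1}(\xi)$.
\end{proof}

\begin{remark}
Without projection, the supremum of $\eta(x_{k-1})^2/\sigma_{n+1}^2$ over
$\CC(\beta)$ is the root $\lambda>1$ of
$$
   \lambda^{2k-1}(\lambda-1)=\beta^2\,(2k-1)^{2k-1}/(2k)^{2k}.
$$
To see this, repeat the proof of \eqref{eq:up1} with $P(s)=s^k$. The
maximum of $t^{-2k}(t-\lambda)$ is attained at $t=2k\lambda/(2k-1)$, and
equality holds when $\|x_\TLS\|=\beta$ and $\sigma_1^2=\sigma_n^2=t$. For
fixed $\beta$, the worst relative excess of the backward error is thus of
order $1/k$ for GN-TLS, against $1/k^2$ in \eqref{eq:up1}.
\end{remark}

\section{The lower bounds}

Throughout this section and the appendix we assume that
\begin{equation}\label{eq:dim}
   k\geq1,\qquad n\geq3k+2,\qquad m\geq n+k+2 .
\end{equation}
Let $t_0>0$, and let $t_1,\dots,t_{k+1}$ be distinct numbers larger than
$t_0$. Let $c=(c_0,\dots,c_{k+1})$ be a unit vector with positive
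entries. Define
$$
   H=\mathrm{Diag}(t_0,\dots,t_{k+1}),\qquad D=H^{1/2},\qquad
   \hat C=\begin{pmatrix}D&0\\0&\sqrt{t_1}\,I\\0&0\end{pmatrix}
   \in\R^{m\times(n+1)} .
$$
Padding vectors with zeros, we regard $\R^{k+2}\subset\R^{n+1}\subset\R^m$.
The hard problems belong to the family
$$
   \OO=\{U\hat CV^T:\ U,V\text{ orthogonal},\ Vc=e,\ UDc=Dc\}.
$$
All its members have the same right-hand side $b=Dc$ and the same
singular values. They are well posed, with $\sigma_{n+1}^2=t_0$ and
$|e^Tv|=c_0$. The following result is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:dim}. For every $k$-step method on $\OO$ there exist
$C=U\hat CV^T\in\OO$, with $U,V$ as above, numbers
$\tau_1,\dots,\tau_k\in[0,1]$, and a polynomial $p$ of degree at most $k$
with the following property. If $\hat x$ is the output on $C$, then the
first $k+2$ entries of $V^T(\hat x,-1)$ form the vector
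\begin{equation}\label{eq:rational}
   p(H)\prod_{j=1}^k\big((1-\tau_j)H+\tau_jI\big)^{-1}c .
\end{equation}
\end{theorem}

In other words, each subproblem can be made as uninformative as one
Tikhonov regularized solve. The next lemma exploits the fact that the
best regularization parameter is zero. Let $L_1,\dots,L_{k+1}$ be the
Lagrange polynomials of degree $k$ for the nodes $1/t_1,\dots,1/t_{k+1}$.

\begin{lemma}\label{lem:weights}
Assume \eqref{eq:dim}. Given positive numbers $\beta,g_1,\dots,g_{k+1}$,
put
$$
   \Omega=\sum_{i=1}^{k+1}\frac{|L_i(1/t_0)|}{\sqrt{g_i}} .
$$
One can choose $c$ so that $\|x_\TLS\|=\beta$ on $\OO$, and so that for
every $k$-step method on $\OO$ there is $C\in\OO$ on which the output
$\hat y=(\hat x,-1)$ satisfies
$$
   \sum_{i=1}^{k+1}g_i\|\Pi_i\hat y\|^2\geq
   \frac{\beta^2}{\Omega^2}\,\|\Pi_0\hat y\|^2 .
$$
Here $\Pi_i$ is the spectral projector of $C^TC$ for the eigenvalue $t_i$.
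\end{lemma}

\begin{proof}
Write $l_i=|L_i(1/t_0)|>0$ and choose
$$
   c_0^2=\frac{1}{1+\beta^2},\qquad
   c_i^2=\frac{c_0^2\beta^2\,l_i}{\Omega\sqrt{g_i}}\quad(1\leq i\leq k+1).
$$
Then $\|c\|=1$, and $\|x_\TLS\|=\beta$ by \eqref{eq:overlap}. Apply
Theorem \ref{thm:reduction}. The entries of \eqref{eq:rational} are
$z_i=c_i\,h(t_i)P(1/t_i)$, where
$$
   P(s)=s^kp(1/s),\qquad
   h(t)=\prod_{j=1}^k\frac{t}{(1-\tau_j)t+\tau_j}.
$$
The function $P$ is a polynomial of degree at most $k$, and $h$ is
positive and nondecreasing for $t>0$. Lagrange interpolation and the
Cauchy--Schwarz inequality give
\begin{align*}
   \frac{|z_0|}{c_0}
   &\leq h(t_0)\sum_{i\geq1}l_i|P(1/t_i)|
   \leq\sum_{i\geq1}\frac{l_i|z_i|}{c_i}\\
   &\leq\Big(\sum_{i\geq1}\frac{l_i^2}{g_ic_i^2}\Big)^{1/2}
        \Big(\sum_{i\geq1}g_iz_i^2\Big)^{1/2}
   =\frac{\Omega}{c_0\beta}\Big(\sum_{i\geq1}g_iz_i^2\Big)^{1/2}.
\end{align*}
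Finally, $\|\Pi_0\hat y\|=|z_0|$ and $\|\Pi_i\hat y\|\geq|z_i|$ for
$i\geq1$.
\end{proof}

We can now prove \eqref{eq:headline}.

\begin{theorem}\label{thm:backward}
Assume \eqref{eq:dim} and let $\beta>0$. Every $k$-step method on
$\CC(\beta)$ satisfies
$$
   \sup_{\CC(\beta)}\frac{\eta(\hat x)}{\sigma_{n+1}}\geq
   \cosh\frac{\arsinh\beta}{2k}.
$$
Equality holds for GN-TLS with projection.
\end{theorem}

\begin{proof}
Fix $0<\varphi<\arsinh(\beta)/(2k)$, and put $\lambda=\cosh^2\varphi$ and
$\zeta=2\lambda-1=\cosh2\varphi$. Let $\zeta_1,\dots,\zeta_k$ be the
zeros of $T_k$. In Lemma \ref{lem:weights} take
$$
   t_0=1,\qquad t_i=\frac{2\lambda}{1+\zeta_i}\quad(1\leq i\leq k),
   \qquad g_i=t_i-\lambda\quad(1\leq i\leq k+1),
$$
and let $t_{k+1}\to\infty$. The last term of $\Omega$ tends to zero,
since $L_{k+1}(1)$ stays bounded. For $i\leq k$,
$$
   |L_i(1)|\to\frac{2\lambda}{1+\zeta_i}\cdot
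   \frac{T_k(\zeta)}{|T_k'(\zeta_i)|(\zeta-\zeta_i)},\qquad
   |T_k'(\zeta_i)|=\frac{k}{\sqrt{1-\zeta_i^2}},\qquad
   g_i=\lambda\,\frac{1-\zeta_i}{1+\zeta_i}.
$$
Therefore
$$
   \Omega\to\frac{2\sqrt\lambda}{k}\sum_{i=1}^k
   \frac{T_k(\zeta)}{\zeta-\zeta_i}
   =\frac{2\sqrt\lambda}{k}\,T_k'(\zeta)=2\sqrt\lambda\,U_{k-1}(\zeta),
$$
and
$$
   (\lambda-1)\Omega^2\to(\zeta^2-1)U_{k-1}(\zeta)^2
   =\sinh^2(2k\varphi)<\beta^2 .
$$
Fix $t_{k+1}$ so large that $(\lambda-1)\Omega^2\leq\beta^2$. The lemma
yields a problem in $\CC(\beta)$ with $\sigma_{n+1}=1$ and
$$
   \|C\hat y\|^2-\lambda\|\hat y\|^2
   =\sum_{i\geq1}g_i\|\Pi_i\hat y\|^2-(\lambda-1)\|\Pi_0\hat y\|^2\geq0 .
$$
Thus $\eta(\hat x)\geq\cosh\varphi$, and the lower bound follows by
letting $\varphi$ increase. The last claim is \eqref{eq:up1}.
\end{proof}

In particular, under \eqref{eq:dim}, a $k$-step method can guarantee
$\eta(\hat x)\leq(1+\varepsilon)\sigma_{n+1}$ on $\CC(\beta)$ if and only
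if
$$
   k\geq\frac{\arsinh\beta}{2\,\mathrm{arcosh}(1+\varepsilon)} .
$$
The right-hand side is asymptotic to $\arsinh(\beta)/\sqrt{8\varepsilon}$
as $\varepsilon\to0$.

We turn to problems with a gap. For $0<s_0<s_1<s_2\leq\infty$, let
$\CC(\beta;s_0,s_1,s_2)$ consist of the problems in $\CC(\beta)$ with
$\sigma_{n+1}\leq s_0$, $\sigma_n\geq s_1$ and $\sigma_1\leq s_2$. Let
$\chi$ be the increasing affine map of $[s_2^{-2},s_1^{-2}]$ onto
$[-1,1]$, and put
$$
   \xi=\chi(s_0^{-2})=
   \frac{2s_0^{-2}-s_1^{-2}-s_2^{-2}}{s_1^{-2}-s_2^{-2}} .
$$

\begin{theorem}\label{thm:angle}
Assume \eqref{eq:dim}. The minimum, over all $k$-step methods on
$\CC(\beta;s_0,s_1,s_2)$, of the supremum of $\tan\theta(\hat x)$ over
this class is $\beta/T_k(\xi)$. It is attained by a linear combination of
the GN-TLS iterates $x_0,\dots,x_{k-1}$.
\end{theorem}

\begin{proof}
Let $P=T_k\circ\chi$. Suppose first that $s_2<\infty$. In Lemma
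\ref{lem:weights} take $t_0=s_0^2$ and $g_i=1$, and choose the nodes
$1/t_i$ to be the points $\chi^{-1}(\cos(j\pi/k))$, $0\leq j\leq k$. At
these nodes $P$ takes the values $\pm1$, with the same signs as
$L_i(1/t_0)$. Hence $\Omega=P(1/t_0)=T_k(\xi)$, and the lemma yields a
problem with
$$
   \tan\theta(\hat x)\geq\beta/T_k(\xi),\qquad
   \sigma_{n+1}=s_0,\quad\sigma_n=s_1,\quad\sigma_1=s_2 .
$$
The lower bound for $s_2=\infty$ follows by letting $s_2\to\infty$.

Conversely, by Lemma \ref{lem:gn}, $k$ steps of GN-TLS determine
$z=P(M)e$. We have $|P(\sigma_i^{-2})|\leq1$ for $i\leq n$ and
$P(\sigma_{n+1}^{-2})\geq T_k(\xi)$. By \eqref{eq:overlap}, the angle
$\vartheta$ between $z$ and $v$ satisfies
$\tan\vartheta\leq\beta/T_k(\xi)$. If $e^Tz\neq0$, rescale $z$ to the
form $(\hat x,-1)$. Otherwise, first replace $z$ by $z/\|z\|+\kappa e$,
where $\kappa=(1+\beta^2)^{-1/2}$. This does not increase the angle:
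$v^Tz$ and $v^Te$ have the same sign and $|v^Te|\geq\kappa$, so the new
cosine is at least
$(\cos\vartheta+\kappa^2)/\sqrt{1+\kappa^2}\geq\cos\vartheta$.
\end{proof}

The convergence theorem in \cite[\S3]{FF} bounds $\|x_k-x_\TLS\|$ and
$\|f(x_k)-f(x_\TLS)\|$ by $O(\rho^k)$, and $\eta(x_k)-\sigma_{n+1}$ by
$O(\rho^{2k})$. With $R$ as in \eqref{eq:R},
$$
   T_k(2/\rho-1)=(R^k+R^{-k})/2 .
$$
Hence \eqref{eq:up2} shows that projection replaces $\rho$ by $R$ in all
three estimates, since $x$ and $f(x)$ are smooth functions of the
direction of $(x,-1)$ near $v$. No smaller factor is possible in any of
them, uniformly in the dimension.

\begin{corollary}
Assume \eqref{eq:dim}, let $0<\rho<1$ and $\beta>0$, and put
$\kappa=\beta/\sqrt{4+\beta^2}$. For every $k$-step method on
$\CC(\beta;\sqrt\rho,1,\infty)$ there is a problem in this class, with
$\sigma_{n+1}^2=\rho$ and $\sigma_n=1$, on which
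\begin{gather*}
   \|\hat x-x_\TLS\|\geq\kappa R^k,\qquad
   \|f(\hat x)-f(x_\TLS)\|\geq\kappa\sqrt\rho\,R^k,\\
   \eta(\hat x)-\sigma_{n+1}\geq\tfrac12(1-\rho)\kappa^2R^{2k}.
\end{gather*}
\end{corollary}

\begin{proof}
For $s_2$ large enough, the problem constructed in the proof of Theorem
\ref{thm:angle} satisfies $\tan\theta\geq\beta R^k/2$, where
$\theta=\theta(\hat x)$. Hence $\sin\theta\geq\kappa R^k$. The distance
between $(\hat x,-1)$ and $(x_\TLS,-1)$ is at least $\sin\theta$, and so
is the distance between their normalizations. The matrix $C$ maps these
normalizations to $f(\hat x)$ and $f(x_\TLS)$. This proves the first two
inequalities. The third follows from
$\eta(\hat x)^2\geq\rho+(1-\rho)\sin^2\theta$.
\end{proof}

\section{Conclusions}

We found the exact worst-case accuracy that deterministic methods can
reach for TLS problems with $k$ regular convex subproblems, when the
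dimensions satisfy \eqref{eq:dim}. The subproblems of GN-TLS are already
optimal, and all the possible gain lies in how their solutions are
combined. When $\rho$ is small, the gain is less than a factor of four
per step. When $\rho$ is close to one, the factor $\rho$ improves to
about $1-2\sqrt{1-\rho}$.

The bounds count subproblems rather than arithmetic operations, and the
hard problem depends on the method and on $k$. Some restriction on $n$ is
unavoidable, since $n$ products determine $A$. Joint convexity of $\Phi$
is also essential. The Rayleigh quotient iteration of Bj\"orck, Heggernes
and Matstoms \cite{BHM} converges superlinearly by solving systems with
the matrix $A^TA-\omega I$, $\omega>0$. These correspond to the function
$\|z\|^2-\omega\|y\|^2$, which is not convex in $(y,z)$. Our results show
that no amount of ingenuity in perturbing, weighting or regularizing $A$
is a substitute for such shifts.

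The adversary below relies on the method being deterministic. We do not
know whether the factor $R$ remains optimal for randomized methods.

\appendix

\section{An adversary for convex subproblems}\label{app}

This appendix proves Theorem \ref{thm:reduction}. Its notation is
independent of Section 2, except for Definition \ref{def:method} and the
notions preceding it. For subspaces $X\subset X'$ we write $X'\ominus X$
for the orthogonal complement of $X$ in $X'$.

\subsection{A regularized optimality system}

For $w=(y,r)$ and $B\in\R^{m\times(n+1)}$, put $K_Bw=(-B^Tr,By)$. The map
$K_B$ is skew-symmetric. Given $\Phi$, define
$$
   T(y,r)=\{(g,z):(g,r)\in\partial\Phi(y,z)\}.
$$
Then $w$ is a KKT pair at $B$ if and only if $K_Bw\in T(w)$.

The operator $T$ is a partial inverse of $\partial\Phi$ \cite{Spi}. It is
maximal monotone, because $\partial\Phi$ is, and because exchanging $z$
and $r$ preserves the pairing $y^Tg+z^Tr$. We use two standard facts
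\cite{BC}. Adding a monotone linear map, defined everywhere, preserves
maximal monotonicity. If $S$ is maximal monotone and $\varepsilon>0$,
then $S+\varepsilon I$ has exactly one zero (Minty's theorem). It follows
that the inclusion
\begin{equation}\label{eq:reg}
   K_Bw-\varepsilon w\in T(w)
\end{equation}
has a unique solution $w_\varepsilon(B)$ for every matrix $B$.

\begin{lemma}\label{lem:mono}
{\rm(a)} If $w=(y,r)=w_\varepsilon(B)$, $w'=(y',r')=w_\varepsilon(B')$
and $\Delta=B-B'$, then
\begin{equation}\label{eq:key}
   \varepsilon\|w-w'\|^2\leq r^T\Delta y'-r'^T\Delta y .
\end{equation}
Moreover, $w_\varepsilon(B)$ depends continuously on $B$.

{\rm(b)} Let $B_i\to C$ and $\varepsilon_i\to0^+$, and let $\Phi$ be
regular at $C$. Then the sequence $w_i=w_{\varepsilon_i}(B_i)$ is
bounded, and its cluster points are KKT pairs at $C$.
\end{lemma}

\begin{proof}
By monotonicity of $T$ and skew-symmetry,
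$$
   \varepsilon\|w-w'\|^2\leq(K_Bw-K_{B'}w')^T(w-w')
   =(K_\Delta w')^T(w-w')=(K_\Delta w')^Tw .
$$
The last expression is the right-hand side of \eqref{eq:key}. The middle
one gives $\varepsilon\|w-w'\|\leq\|\Delta\|\|w'\|$, hence continuity.

For (b), suppose that along a subsequence $\|w_i\|\to\infty$ and
$w_i/\|w_i\|\to d$. For every $w$ and every $q\in T(w)$, monotonicity
gives
$$
   0\leq(K_{B_i}w_i-\varepsilon_iw_i-q)^T(w_i-w)
   \leq w_i^T(K_{B_i}w+\varepsilon_iw-q)+q^Tw .
$$
Dividing by $\|w_i\|$ we obtain $d^T(q-K_Cw)\leq0$. Let $w_*$ be a KKT
pair at $C$. Since $T-K_C$ is monotone, it follows that
$$
   (q-K_Cw)^T(w-w_*-\alpha d)\geq0\qquad(\alpha\geq0).
$$
By maximality, $w_*+\alpha d$ is a KKT pair for every $\alpha\geq0$. This
contradicts regularity, so $w_i$ is bounded. The last claim holds because
the graph of $T$ is closed.
\end{proof}

\subsection{Rational Krylov spaces}

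Write $\R^{n+1}=E\oplus F$ and $\R^m=E\oplus F\oplus G$, where
$E=\R^{k+2}$. By \eqref{eq:dim},
$$
   \dim F\geq2k+1,\qquad\dim G\geq k+1 .
$$
The matrix $\hat C$ acts as $D$ on $E$ and as $sI$ on $F$, where
$s=\sqrt{t_1}$. Its transpose does the same and vanishes on $G$.

Let $S_\tau=(1-\tau)H+\tau I$, which is positive definite for
$\tau\in[0,1]$. For $0\leq j\leq k$ and $\btau\in[0,1]^j$, put
$W=S_{\tau_1}\cdots S_{\tau_j}$ and define the subspaces of $E$
\begin{align*}
   X(\btau)&=\{p(H)W^{-1}c:\deg p\leq j\},\qquad Z(\btau)=DX(\btau),\\
   Y(\btau)&=\{Dp(H)W^{-1}c:\deg p\leq j-1\}.
\end{align*}
For $j=0$ we understand $W=I$ and $Y=\{0\}$. The $t_i$ are distinct and
the $c_i$ are nonzero, so these spaces have dimensions $j+1$, $j+1$ and
$j$, and they depend continuously on $\btau$. Furthermore,
$$
   c\in X(\btau),\qquad Y(\btau)\subset Z(\btau),\qquad
   DY(\btau)\subset X(\btau).
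$$

Fix $j<k$ and $\btau\in[0,1]^j$. Write $X,Y,Z$ for the spaces belonging
to $\btau$, and $X_\tau,Y_\tau,Z_\tau$ for those belonging to
$(\btau,\tau)\in[0,1]^{j+1}$. Then
\begin{equation}\label{eq:next}
   X_\tau=S_\tau^{-1}(X+HX),\qquad Y_\tau=DS_\tau^{-1}X,
\end{equation}
and each of $X_\tau,Y_\tau,Z_\tau$ contains its predecessor with
codimension one. Let $\ell$ be a unit vector in $Z\ominus Y$.

\begin{lemma}\label{lem:frame}
There are unit vectors $u_\tau\in X_\tau\ominus X$,
$p_\tau\in Z_\tau\ominus Z$ and $\ell_\tau\in Z_\tau\ominus Y_\tau$,
continuous in $\tau\in[0,1]$, such that
$$
   Du_\tau=\gamma(\tau)\ell+\delta(\tau)p_\tau,\qquad
   \ell_\tau=a_1(\tau)\ell+a_2(\tau)p_\tau,
$$
where $\gamma$, $\delta$ and $a_2$ are positive. At $\tau=1$ we have
$(a_1,a_2)=(0,1)$. At $\tau=0$, the pair $(a_1,a_2)$ is a positive
multiple of $(\gamma,\delta)$.
\end{lemma}

\begin{proof}
Each of the three vectors spans a line that depends continuously on
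$\tau$. Since $DY\subset X$ and $Y\subset Y_\tau$, both $Du_\tau$ and
$\ell_\tau$ lie in $Z_\tau\ominus Y=\Span\{\ell,p_\tau\}$.

We have $\delta\neq0$ because $u_\tau\notin X$. If $\gamma=0$, then
$u_\tau$ is orthogonal to $DZ=HX$ and to $X$. By \eqref{eq:next} it is
then orthogonal to $S_\tau u_\tau$, which is impossible. If $a_2=0$, then
$\ell$ is orthogonal to $Y_\tau$. Writing $\ell=Dx$ with $x\in X$, we get
$x^THS_\tau^{-1}x=0$, which is also impossible. The conditions
$\gamma,\delta,a_2>0$ therefore fix the three signs, and they do so
continuously.

At $\tau=1$ we have $Y_\tau=Z$, so that $\ell_\tau=p_\tau$. At $\tau=0$
we have $Y_\tau=D^{-1}X$, which is orthogonal to $Du_\tau$.
\end{proof}

\subsection{One step of the adversary}

Let $U,V$ be as in the definition of $\OO$, and let $\btau\in[0,1]^j$. We
say that the triple $(U,V,\btau)$ {\em carries} a pair $(y,r)$ if
$$
   V^Ty\in X(\btau)\oplus F,\qquad U^Tr\in Y(\btau)\oplus F\oplus G .
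$$
This is a closed condition on $(U,V,\btau,y,r)$. The next lemma is the
core of the proof.

\begin{lemma}\label{lem:step}
Let $0\leq j<k$, and suppose that $(U_0,V_0,\btau)$, with
$\btau\in[0,1]^j$, carries the pairs $(y_i,r_i)$, $1\leq i\leq j$. Put
$C_0=U_0\hat CV_0^T$. For every closed proper convex $\Phi$ and every
$\varepsilon>0$ there are $C=U\hat CV^T\in\OO$ and $\tau\in[0,1]$ such
that
\begin{equation}\label{eq:consistent}
   Cy_i=C_0y_i,\qquad C^Tr_i=C_0^Tr_i\qquad(1\leq i\leq j),
\end{equation}
and such that $(U,V,(\btau,\tau))$ carries these $j$ pairs and
$w_\varepsilon(C)$.
\end{lemma}

\begin{proof}
Change coordinates by $U_0$ and $V_0$, replacing $\Phi(y,z)$ by
$\Phi(V_0y,U_0z)$. Then $C_0=\hat C$, and we must find orthogonal $U$ and
$V$ that fix $Dc$ and $c$, respectively.

Let $F_0$ be spanned by the $F$-components of the $y_i$ and $r_i$, and
$G_0$ by the $G$-components of the $r_i$. Thus $\dim F_0\leq2j$ and
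$\dim G_0\leq j$. Put
$$
   \XX=X\oplus F_0,\qquad\ZZ=Z\oplus F_0\oplus G_0,\qquad
   \UU=\R^{n+1}\ominus\XX,\qquad\PP=\R^m\ominus\ZZ .
$$
Then $\dim\UU\geq4$ and $\dim\PP\geq\dim\UU+2$. The vectors $c$, $y_i$
and $\hat C^Tr_i$ lie in $\XX$, while $Dc$, $r_i$ and $\hat Cy_i$ lie in
$\ZZ$. Consequently, if $V$ fixes $\XX$ and $U$ fixes $\ZZ$ pointwise,
then $C=U\hat CV^T$ belongs to $\OO$ and satisfies
\eqref{eq:consistent}, and the old pairs remain carried for every $\tau$.
It remains to choose such $U,V$ and $\tau$ so that $w_\varepsilon(C)$ is
carried as well.

\smallskip
{\em Step 1: trial matrices.}
Fix a linear isometry $\bar Q:\UU\to\PP$. Let $\bar B$ be the matrix that
equals $\hat C$ on $\XX$ and $s\bar Q$ on $\UU$, and put
$$
   \bar w=(\bar y,\bar r)=w_\varepsilon(\bar B),\qquad
   \omega=\ell^T\bar r .
$$
Choose a two-dimensional subspace $\Pi\subset\UU$ such that
$\bar y\perp\Pi$ and $\bar r\perp\bar Q\Pi$. Choose also a unit vector
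$p_*\in\PP$ orthogonal to $\bar Q\,\UU$ and to $\bar r$. The
three-dimensional space $\Pi'=\bar Q\Pi\oplus\Span\{p_*\}$ is orthogonal
to $\bar r$.

Consider the triples $(\tau,u,Q)$ in which $\tau\in[0,1]$, $u\in\Pi$ is a
unit vector, and $Q:\UU\to\PP$ is a linear isometry that agrees with
$\bar Q$ on $\UU\ominus\Pi$ and maps $\Pi$ into $\Pi'$. This parameter
set is connected, being homeomorphic to $[0,1]\times S^1\times SO(3)$.
To each triple associate the matrix $B$ defined by
$$
   B=\hat C\ \text{ on }\XX,\qquad
   Bu=\gamma(\tau)\ell+\delta(\tau)Qu,\qquad
   B=sQ\ \text{ on }\UU\ominus\Span\{u\}.
$$
With $w=(y,r)=w_\varepsilon(B)$, define
$$
   \nu=u^Ty,\qquad \Psi=r^T\big(a_1(\tau)\ell+a_2(\tau)Qu\big).
$$
By Lemmas \ref{lem:mono} and \ref{lem:frame}, $\Psi$ is continuous on the
parameter set.

\smallskip
{\em Step 2: the function $\Psi$ has a zero.}
The matrix $B-\bar B$ vanishes on $\Pi^\perp$, and
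$B-\bar B-\gamma\ell u^T$ has its range in $\Pi'$. Hence
$(B-\bar B)\bar y=0$ and $\bar r^T(B-\bar B)=\gamma\omega u^T$.
Inequality \eqref{eq:key} becomes
$\varepsilon\|w-\bar w\|^2\leq-\gamma\omega\nu$. Thus, for every triple,
\begin{equation}\label{eq:dichotomy}
   \text{either}\quad\omega\nu<0,\qquad\text{or}\quad
   w=\bar w\ \text{ and }\ \Psi=a_1(\tau)\omega .
\end{equation}
If $\omega=0$, then $\Psi$ vanishes identically. So let $\omega\neq0$.
Fix $u$ and $Q$, and put $Q'=Q(I-2uu^T)$. We compare two triples at each
end of the interval $[0,1]$, marking with primes the quantities that
belong to the second triple.

First take $(1,u,Q)$ and $(1,u,Q')$. Here $B-B'=2\delta\,(Qu)u^T$,
$\Psi=r^TQu$ and $\Psi'=-r'^TQu$. So \eqref{eq:key} gives
$$
   \Psi\nu'+\Psi'\nu\geq0 .
$$
If $\omega\nu$ and $\omega\nu'$ are both negative, then $\omega\Psi$ and
$\omega\Psi'$ cannot both be positive. Otherwise $\Psi$ or $\Psi'$ is
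zero, by \eqref{eq:dichotomy} and $a_1(1)=0$. In either case
$\omega\Psi\leq0$ at some triple.

Next take $(0,u,Q)$ and $(0,-u,Q')$, and put $q=\gamma\ell+\delta Qu$.
Here $B-B'=2qu^T$ and $\nu'=-u^Ty'$. By Lemma \ref{lem:frame},
$\Psi=r^Tq/\|q\|$ and $\Psi'=r'^Tq/\|q\|$. Now \eqref{eq:key} gives the
opposite inequality,
$$
   \Psi\nu'+\Psi'\nu\leq0 .
$$
If $\omega\nu$ and $\omega\nu'$ are both negative, then $\omega\Psi$ and
$\omega\Psi'$ cannot both be negative. Otherwise one of these two numbers
equals $a_1(0)\omega^2>0$. In either case $\omega\Psi\geq0$ at some
triple. By connectedness, $\Psi$ has a zero.

\smallskip
{\em Step 3: from the trial matrix to a member of $\OO$.}
Fix a zero $(\tau,u,Q)$ of $\Psi$, with its matrix $B$ and solution
$(y,r)$. Decompose orthogonally
$$
   y=\tilde y+\nu u+q_1,\qquad r=\tilde r+\alpha Qu+Qq_2+g,
$$
where $\tilde y\in\XX$, $\tilde r\in\ZZ$,
$q_1,q_2\in\UU\ominus\Span\{u\}$ and $g\in\PP\ominus Q\,\UU$. Let
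$\Lambda=\Span\{q_1,q_2\}$. The bounds on $\dim F$ and $\dim G$ allow us
to choose a linear isometry $\iota:\Lambda\to F\ominus F_0$ and a vector
$\hat g\in G\ominus G_0$ with $\|\hat g\|=\|g\|$. The prescriptions
\begin{align*}
   V^T&=I\ \text{ on }\XX,& V^Tu&=u_\tau,& V^T&=\iota\ \text{ on }\Lambda,\\
   U^T&=I\ \text{ on }\ZZ,& U^TQu&=p_\tau,& U^TQ&=\iota\ \text{ on }\Lambda,
   \qquad U^Tg=\hat g
\end{align*}
preserve inner products, so they extend to orthogonal matrices $U$ and
$V$. By Lemma \ref{lem:frame}, $C=U\hat CV^T$ agrees with $B$ on
$$
   \XX_+=\XX\oplus\Span\{u\}\oplus\Lambda .
$$
In particular $Cy=By$, and $V^Ty\in X_\tau\oplus F$.

The $E$-component of $U^Tr$ lies in $Z_\tau$. Its inner product with
$\ell_\tau$ is $a_1\ell^Tr+a_2\alpha=\Psi=0$, so it lies in $Y_\tau$.
Hence $(U,V,(\btau,\tau))$ carries $(y,r)$. Moreover, since
$DY_\tau\subset X_\tau$,
$$
   \hat C^TU^Tr\in X_\tau\oplus F_0\oplus\iota\Lambda=V^T\XX_+ ,
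$$
that is, $C^Tr\in\XX_+$. We also have $B^Tr\in\XX_+$, because every
$x\perp\XX_+$ satisfies $r^TBx=s\,r^TQx=s\,q_2^Tx=0$. As $B$ and $C$
agree on $\XX_+$, we conclude that $C^Tr=B^Tr$. Thus $K_Cw=K_Bw$, and
$w=w_\varepsilon(C)$ by uniqueness in \eqref{eq:reg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}

We show by induction that for $j=0,\dots,k$ there are a matrix
$C_j=U\hat CV^T\in\OO$, a vector $\btau\in[0,1]^j$, and KKT pairs
$(y_i,r_i)$ at $C_j$ of the first $j$ functions chosen by the method on
$C_j$, all carried by $(U,V,\btau)$. For $j=0$ any member of $\OO$ will
do.

Suppose that the claim holds for $j$, and let $C\in\OO$ satisfy
\begin{equation}\label{eq:same}
   Cy_i=C_jy_i,\qquad C^Tr_i=C_j^Tr_i\qquad(1\leq i\leq j).
\end{equation}
Then the first $j$ steps of the method are the same on $C$ as on $C_j$.
Indeed, $b$ is the same. If the first $i-1$ answers agree, then the same
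function $\Phi_i$ is chosen. By \eqref{eq:kkt} and \eqref{eq:same},
$(y_i,r_i)$ is a KKT pair of $\Phi_i$ at $C$, and by regularity $y_i$ is
the only solution. So the $i$-th answers agree too.

If $j<k$, the method therefore chooses the same function
$\Phi=\Phi_{j+1}$ on all $C\in\OO$ satisfying \eqref{eq:same}, and $\Phi$
is regular at each of them. Apply Lemma \ref{lem:step} along a sequence
$\varepsilon\to0^+$. By compactness we may assume that the resulting
$U$, $V$ and $\tau$ converge. The limit matrix $C_{j+1}$ belongs to $\OO$
and satisfies \eqref{eq:same}. By Lemma \ref{lem:mono}(b), a subsequence
of the regularized solutions converges to a KKT pair $(y_{j+1},r_{j+1})$
of $\Phi$ at $C_{j+1}$. The limit triple carries all $j+1$ pairs, since
this is a closed condition. This completes the induction.

Finally, let $\hat y=(\hat x,-1)$ be the output on $C_k$. Use coordinates
in which $C_k=\hat C$, and define $F_0$ and $\XX=X(\btau)\oplus F_0$ from
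the $k$ pairs as in the proof of Lemma \ref{lem:step}. Since
$\dim F_0\leq2k<\dim F$, there is an orthogonal matrix $V$ that fixes
$\XX$ pointwise and whose transpose maps the component of $\hat y$
orthogonal to $\XX$ into $F\ominus F_0$. The matrix $C=\hat CV^T$ lies in
$\OO$ and satisfies \eqref{eq:same} with $j=k$, so the output on $C$ is
again $\hat y$. The $E$-component of $V^T\hat y$ belongs to $X(\btau)$,
which means that it has the form \eqref{eq:rational}.
\hfill$\Box$

\end{document}
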